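# Tight Bounds for GPS Synchronization by Stable Linear Receivers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GPS receiver must find the shift of a pseudorandom code of length $n$ in noise of variance $\sigma$. The QuickSync algorithm of Hassanieh, Adib, Katabi and Indyk does so with $O(n\sqrt{\log n})$ operations when $\sigma=o(n/\log n)$, and with $O(n)$ operations when $\sigma=o(n/\log^2 n)$.

This paper shows that both results are optimal for a class of adaptive receivers that contains QuickSync. These receivers apply linear gates to consecutive samples and inspect the results through a small polynomial number of peak searches and tests. Their gates must either be orthogonal or amplify roundoff error no more than the FFT does. Let the code be random, let $n$ be a power of two, let $n^\varepsilon\le\sigma\le n/\ln n$, and suppose the frequency offset is known to within $\Delta\le1$ cycles per code period. We prove that the least possible number of samples plus gates in this class is
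$$\Theta\big(\sqrt{\sigma n}\,\log n+\Delta\,\sigma\log^2 n\big).$$
At $\sigma=n/\ln n$, the cost is therefore $\Theta(n\sqrt{\log n})$ when the Doppler shift is known, and $\Theta(n\log n)$ when it is uncertain by a constant fraction of a cycle per period.

## 1. INTRODUCTION

Before a GPS receiver can compute a position, it has to align each satellite's code with a signal far below the noise floor. The standard method evaluates all $n$ correlations with the FFT. QuickSync [11] is asymptotically faster. It collects $p$ periods of the signal, aliases them into $n/p$ buckets, and runs FFTs of length $n/p$. Collection costs $O(pn)$ and the transforms cost $O((n/p)\log n)$, so the best choice of $p$ gives $O(n\sqrt{\log n})$.

Is this unusual running time an artifact of aliasing? A receiver might use better filters, choose its buckets to suit the code, or narrow down the shift over many adaptive rounds. Lower bounds for the Fourier transform [1, 14] exclude none of these options. They concern circuits that compute a prescribed matrix, whereas a receiver outputs only $\log n$ bits and may choose its circuit as it goes.

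We show that none of these options helps a numerically stable linear receiver. The proof rests on three observations.

- **A receiver learns almost nothing until it sees a spike.** Call a score a spike if the signal contributes $\Omega(\sqrt{\log n})$ noise standard deviations to it. Until a spike appears, the receiver behaves essentially as it would on pure noise, even with exact comparisons. Hence a single fixed circuit must produce spikes for a constant fraction of all shifts.
- **A spike leaves a long trail.** The signal's energy starts out spread over all samples. A stable circuit that gathers it must carry it in concentrated form through $\Omega(\log n)$ stages.
- **Trails cannot share much.** Shifts of the code are nearly orthogonal, which limits the concentrated energy that one wire carries, summed over all shifts.

**Contributions:** For a random code and the receivers of §2, which make at most $n^{\varepsilon/40}$ queries, we prove the following.

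- An orthogonal or FFT-stable receiver with $L\le n^{1+\varepsilon/4}$ samples needs $\Omega(\sigma(n/L+\Delta)\log^2n)$ gates. Within this class, QuickSync's running time and the noise range of its linear-time variant are both optimal.
- A receiver that is both orthogonal and FFT-stable attains the resulting bound on total cost throughout the range $n^\varepsilon\le\sigma\le n/\ln n$, $0\le\Delta\le1$.
- For $\sigma\ge n/\ln^2 n$, the lower bound also holds up to a factor $\log\log n$ for bounded-coefficient circuits with unnormalized scores, without any stability assumption.

To our knowledge, these are the first superlinear lower bounds on the number of operations needed for the problem of [11].

## 2. THE MODEL

Fix $\varepsilon\in(0,1)$. Throughout, $n$ is sufficiently large, $n^\varepsilon\le\sigma\le n/\ln n$, and $0\le\Delta\le1$. Implied constants may depend on $\varepsilon$. We write $Q=n^{\varepsilon/40}$, $\ \mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $u_+=\max(u,0)$. Vector norms are Euclidean.

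### 2.1 Signals

The code $c\in\{-1,1\}^n$ is uniformly random and indexed modulo $n$. The samples are
$$x_i=\mathrm e(fi/n)\,c_{t+i}+g_i,\qquad i=0,1,2,\dots$$
The shift $t$ is uniform and the offset $f\in[0,\Delta]$ is unknown. The real and imaginary parts of the $g_i$ are independent centered Gaussians of variance $\sigma$.

A receiver is *correct* if, for every $f\in[0,\Delta]$, it outputs $t$ with probability at least $1/2$ over $c$, $t$ and the noise. When $\Delta=0$, the real parts are the signal analyzed in [11, §4], so our lower bounds apply there too.

### 2.2 Receivers

A receiver stores the first $L$ samples in $2L$ real registers, which we view as a vector $x\in\mathbb R^{2L}$. It may have further registers that start at zero. It takes steps of three kinds.

1. **Gate.** Apply a real $2\times2$ matrix to two registers. We call the initial values and the gate outputs *wires*. Wire $e$ carries $y_e=\langle a_e,x\rangle$ for a coefficient vector $a_e$.
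2. **Peak query.** Name a list of scores and learn which is largest, with ties broken by index. A *score* is formed from $k$ registers with nonzero, pairwise orthogonal coefficient vectors. Its value is $(\sum_e y_e^2/|a_e|^2)^{1/2}=|Px|$, where $P$ projects onto their span. The scores of one list must have the same $k\le Q$, and must be weakly correlated in the sense that $\|\sum_jP_j\|\le Q$.
3. **Read query.** Name at most $Q$ registers and learn any measurable function of their contents that takes at most $n^2$ values.

Each step, and the final output, may be an arbitrary function of the code, the earlier answers and random coins. On every input the receiver uses at most $S$ gates and $Q$ queries. Its *cost* is $L+S$. Queries, control decisions and preprocessing of the code are free.

A complex magnitude is a score with $k=2$, and larger $k$ allows square-law noncoherent combining. A threshold test is a read query. Some limit on queries is needed, since otherwise the receiver could read its whole input and finish for free.

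### 2.3 Numerical Restrictions

**(a) Orthogonal receivers.** All gates are orthogonal and there are no zero registers. Depth is unrestricted. These are the gates of Ailon's model [1].

**(b) Stable receivers.** Let $z=\langle a,x\rangle$ be a nonzero linear combination of the registers of a score. Its *roundoff amplification* is
$$\frac1{|a|^2}\sum_e|a_e|^2\Big(\frac{\partial z}{\partial y_e}\Big)^2. \tag{1}$$
If each wire suffers an independent centered relative error of variance $u^2$, then $u^2$ times (1) is the first-order relative mean-square error of $z$ on white input. A receiver is *$A$-stable* if (1) never exceeds $A$. It is *FFT-stable* if $A=O(\log n)$, which is the error growth of the FFT [10].

Suppose that at some stage of a circuit the wires influencing $z$ have orthogonal coefficient vectors. That stage then contributes exactly 1 to (1). Thus orthogonal receivers of depth $O(\log n)$ are FFT-stable. So is QuickSync, with its sums arranged as balanced trees. Its aliasing and forward FFT preserve orthogonality, and at each stage of its inverse FFT the complex values feeding one output depend on disjoint sets of frequencies. Its lists satisfy $\|\sum_jP_j\|=O(\log n)$ with high probability.

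**(c) Bounded receivers.** Gate entries have magnitude at most 2, and each register in a score has either integer coefficients or $|a_e|\ge Q^2$. This adapts Morgenstern's model [14]. It covers all circuits made of additions, subtractions and copies. It also covers QuickSync, whose scores are correlations with integer templates.

## 3. A MATCHING RECEIVER

Assume that $n$ is a power of two. The following receiver combines the aliasing of [11] with the folding of long codes [13, 19]. It filters with only the phase of the code spectrum, so that every gate is orthogonal.

**(a) Parameters.** Let $C$ and $C'$ be large constants, and put $L_0=\min(\sqrt{\sigma n}\ln n,\ n/\Delta)$. Let $\ell$, $B$ and $T$ be the least powers of two with
$$\ell\ge CL_0,\qquad B\ge \frac{\sigma n\ln n}{L_0}=\max(\sqrt{\sigma n},\ \Delta\sigma\ln n),\qquad T\ge C\sigma\ln n .$$
Then $B\le\min(n,\ell)$ and $T\le\ell$. Cover $[0,\Delta]$ by a frequency grid of spacing $n/(2600\ell)$. The grid has $O(1)$ points, because $\Delta\ell\le2Cn$.

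Define the aliased code $d_i=\sqrt{B/n}\sum_{m<n/B}c_{i+mB}$, and let $\hat d$ be its unitary DFT. Let $w$ be the real unit vector with $\hat w_j=B^{-1/2}\hat d_j/|\hat d_j|$, reading $0/0$ as 1. The cyclic shifts of $w$ are orthonormal.

**(b) Full algorithm.** For each grid frequency $f'$, perform the following steps on fresh samples multiplied by $\mathrm e(-f'i/n)$.

1. **Alias.** Fold $\ell$ samples into $y_i=\sqrt{B/\ell}\sum_{m<\ell/B}x_{i+mB}$.
2. **Filter.** Compute $z_j=\sum_i w_{j+i}y_i$ for all $j\in\mathbb Z_B$, using two FFTs.
3. **Select.** Find the $C'$ buckets with the largest $|z_j|$. Each bucket represents $n/B$ shifts.
4. **Verify.** Correlate each of these shifts with its own window of $T$ fresh samples, normalizing by $T^{-1/2}$.

Finally, output the shift whose correlation has the largest magnitude.

**(c) Runtime.** Every step consists of normalized butterflies and multiplications by complex numbers of modulus one. The depth is $O(\log n)$ and there are $O(1)$ queries. The cost is
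$$O(\ell+B\log B+Tn/B)=O(\sqrt{\sigma n}\log n+\Delta\sigma\log^2n).$$

## 4. GUARANTEES

We begin with the tradeoff between samples and gates. Put $K=\sigma(n/L+\Delta)$.

**THEOREM 4.1.** *A correct receiver with $L\le n^{1+\varepsilon/4}$ satisfies:*

1. *$S=\Omega(K\log^2n)$, if it is orthogonal;*
2. *$S=\Omega(K\log^3n/A)$, if it is $A$-stable;*
3. *$S=\Omega(K\log n)$, with no numerical restriction.*

The receiver of §3 supplies the matching upper bound on cost.

**THEOREM 4.2.** *For $n$ a power of two, the receiver of §3 is orthogonal and FFT-stable, and has cost $O(\sqrt{\sigma n}\log n+\Delta\sigma\log^2n)$. For every $f\in[0,\Delta]$ it outputs $t$ with probability at least $0.9$.*

We have $L+\sigma n\log^2n/L\ge2\sqrt{\sigma n}\log n$, and any $L>n^{1+\varepsilon/4}$ already exceeds the cost in Theorem 4.2. The two theorems therefore determine the optimum.

**COROLLARY 4.3.** *For $n$ a power of two, the least cost of a correct orthogonal receiver is $\Theta(\sqrt{\sigma n}\log n+\Delta\sigma\log^2n)$. The same holds for FFT-stable receivers.*

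For these receivers with $\Delta=0$, there are three consequences.

- No bound of $o(n\sqrt{\log n})$ can hold over the whole noise range of [11, Theorem 4.3].
- Linear cost is possible exactly when $\sigma=O(n/\log^2n)$. This matches [11, Theorem 4.4].
- With $O(1)$ code periods and $\sigma=\Theta(n/\log n)$, a receiver needs $\Omega(n\log n)$ gates. QuickSync's extra periods are therefore necessary.

Last, we replace stability by bounded coefficients.

**THEOREM 4.4.** *Let $\sigma\ge n/\ln^2n$ and $n\le L\le n\ln^2n$. A correct bounded receiver has*
$$S=\Omega\left(\frac{K\log^2n}{\log\big(2+L/(\sigma\ln n)\big)}\right).$$

The denominator is always $O(\log\log n)$, and it is constant in the setting of the third consequence. The proofs appear in the Appendix.

## 5. THE PRICE OF DOPPLER UNCERTAINTY

Hassanieh et al. note that aliasing more periods calls for a finer frequency search [11, §5]. Theorem 4.1 shows that no orthogonal or FFT-stable receiver avoids this overhead. Over $p$ periods, offsets spaced $1/p$ apart give orthogonal signals. Once $p>1/\Delta$, further listening multiplies the number of hypotheses as fast as it multiplies the signal energy.

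At $\sigma=n/\ln n$, the optimal cost for one satellite is $\Theta(n\sqrt{\log n}+\Delta n\log n)$. The full gain over the FFT thus survives exactly when $\Delta=O(1/\sqrt{\log n})$, and it shrinks to a constant factor when $\Delta=\Omega(1)$. For a 1 ms code, $\Delta=1$ corresponds to 1 kHz. The lower bound for $\Delta=1$ also applies to every wider frequency range.

## 6. SCOPE OF THE BOUNDS

**(a) Numerical restrictions.** Suppose the length-$B$ DFT has unrestricted linear circuits with $O(B\log^\beta B)$ gates, where $0\le\beta\le1$. For $\Delta=0$, use them in §3 with $L_0=\sqrt{\sigma n}(\ln n)^{(1+\beta)/2}$. The cost becomes $O(L_0)$. A recent preprint [15] obtains an exponent $\beta<1$; see [4] for later developments. Given such circuits, Corollary 4.3 fails without a numerical restriction. For unrestricted gates, Theorem 4.1 gives only $\Omega(\sqrt{\sigma n\log n})$.

**(b) Codes.** Theorem 4.1 uses the randomness of the code only through Lemma A.2. When $\sigma\ge n/\ln^2n$ and $n\le L\le n\ln^2n$, it also holds for every fixed code with periodic autocorrelation sidelobes $O(\sqrt n)$. This includes Gold codes, the family used in GPS.

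**(c) What is not covered.** The model excludes nonlinear processing of all the samples, such as quantization followed by table lookup. It also excludes scores that add unsquared magnitudes. The bounds are asymptotic and do not predict constant factors at practical code lengths.

## 7. RELATED WORK

Hassanieh et al. [11] introduced QuickSync. Their negative result concerns the noise that the FFT baseline tolerates, and does not bound running time. Folding the local code goes back to XFAST [19], and folding both code and signal to dual folding [13]. The receiver of §3 is a variant of these methods, and we include it to show tightness.

Andoni et al. [5] find shifts in sublinear time at much lower noise levels, and Hsieh et al. [12] apply aliasing to template matching. Other work speeds up synchronization by designing the transmitted sequence [9, 18]. We take the code as given.

The closest lower bounds are Morgenstern's determinant bound [14] and Ailon's entropy bounds for unitary and well-conditioned circuits [1, 2, 3]. A recent paper [4] treats orthogonal maps that contain a weak copy of the Fourier transform. All of these fix the linear map to be computed. Ailon [3, §7] asks whether such techniques extend to algorithms that use the transform as a subroutine. Our results do this for synchronization, without assuming that a transform is computed at all.

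Several ingredients are borrowed. The potential in Lemma A.6 is a truncated form of Ailon's entropy, applied to signals instead of matrix columns. Lemma A.2 is a standard large-values argument on top of a theorem of Krahmer, Mendelson and Rauhut [17]. The comparison with a signal-free run follows the idea of the hybrid argument of Bennett et al. [6]. The subspace step in §A.5 is in the spirit of [8, 16].

## 8. CONCLUSION

Among orthogonal and FFT-stable linear receivers with few queries, the two running times of QuickSync lie on a single optimal curve, $\sqrt{\sigma n}\log n$. Frequency uncertainty adds the term $\Delta\sigma\log^2n$. It remains open to find the exact cost for unrestricted linear gates, and to remove the $\log\log n$ loss for bounded receivers.

## APPENDIX

## A. PROOFS

### A.1 The load on one wire

If $L>n$, round it up to a multiple $pn$ of $n$ by adding unused samples. This at most doubles $L$. If $L\le n$, put $p=1$. Let $J=\max(1,\lceil\Delta p\rceil)$.

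A *hypothesis* is a pair $h=(t,f)$ with $t\in\mathbb Z_n$ and $f\in\{0,1/p,\dots,(J-1)/p\}\subseteq[0,\Delta]$. There are $M=nJ\ge\max(n,\Delta L)$ hypotheses. After dividing the input by $\sqrt\sigma$, we have
$$x=\mu_h+g,\qquad g\sim N(0,I_{2L}),\qquad |\mu_h|^2=E:=L/\sigma .$$
With $K$ defined by the original $L$, we get $M/E\ge K/4$. Set
$$\gamma=Q^{-20}=n^{-\varepsilon/2},\qquad\delta=\frac{\varepsilon}{1600}\sqrt{\ln n}.$$
Since $n$ is large, $\delta\ge1$. The *excess* of a vector $a$ under $h$ is
$$\mathrm{ex}_h(a)=\big(\langle a,\mu_h\rangle^2/|a|^2-\gamma\big)_+,\qquad \mathrm{ex}_h(0)=0 .$$
Initial wires have zero excess, because $1/\sigma\le\gamma$.

**FACT A.1** ([17, Theorem 1.1]). *Take $m$ fixed rows of the $n\times n$ circulant matrix of a uniform $\pm1$ vector, scaled by $m^{-1/2}$. There is an absolute constant $C_0$ such that, if $m\ge C_0s\log^2s\log^2n$, then with probability at least $1-n^{-\log n\log^2s}$ every $s$ columns have a Gram matrix with spectrum in $[1/2,3/2]$.*

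**LEMMA A.2.** *With probability $1-o(1)$ over the code, every $a\in\mathbb R^{2L}$ satisfies*
$$\sum_h\mathrm{ex}_h(a)\le2E\qquad\text{and}\qquad\frac1M\sum_h\langle a,\mu_h\rangle^2\le2\gamma|a|^2. \tag{2}$$

PROOF: Signals with different offsets are orthogonal, since their inner product contains the factor $\sum_{i<p}\mathrm e((f-f')i)=0$. Signals with a common offset have the same Gram matrix as at offset zero.

Put $m=\min(L,n)$ and $s=\lceil m/\ln^5n\rceil$. By Fact A.1, or trivially if $s=1$, with probability $1-o(1)$ every set of at most $s$ signals has a Gram matrix of norm at most $2E$. Also
$$2E/s\le4n^{\varepsilon/4}\ln^5n/\sigma<\gamma .$$

Let $|a|=1$. If $s$ hypotheses had positive excess, their values $\langle a,\mu_h\rangle^2$ would add up to more than $s\gamma>2E$, which is impossible. So fewer than $s$ have positive excess, and their total is at most $2E$. The second inequality follows because $2E/M\le2E/s<\gamma$. □

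For the fixed codes of §6(b), Gershgorin's theorem gives the same Gram bound with $s=\Omega(\sqrt n)$. There $E\le2\ln^4n$, so again $2E/s<\gamma$ and the proof goes through.

### A.2 A receiver needs a spike

Fix a code satisfying (2), and fix the receiver's coins. A *run* is the sequence of steps and answers produced by some input. A hypothesis $h$ *spikes* in a run if some score in one of the run's peak queries has $|P_j\mu_h|\ge\delta$.

**LEMMA A.3.** *Suppose that at most $\rho M$ hypotheses spike in each run. Then, for uniform $h$, the receiver finds the shift with probability at most $\rho+o(1)$.*

We first show that on pure noise few scores are close to winning. Taking traces in $\|\sum_j P_j\|\le Q$ shows that a list has at most $2LQ\le n^2$ scores. The receiver is therefore a decision tree with at most $n^{2Q}$ runs and at most $n^{2Q}$ query nodes. The projections at each node are fixed.

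We use the following standard fact [7].

**FACT A.4.** *If $\Phi$ is $\lambda$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathrm{Var}\,\Phi(g)\le\lambda^2$ and $\Pr[\Phi(g)-\mathbb E\Phi(g)\ge u\lambda]\le e^{-u^2/2}$ for $u\ge0$.*

**CLAIM A.5.** *There are fixed levels $\tau_v$, one for each peak node $v$, such that the following holds on input $g$ with probability $1-o(1)$. At every peak node $v$, some score exceeds $\tau_v$, and at most $400Q^3\ln n$ scores exceed $\tau_v-3\delta$.*

PROOF: Suppose $v$ has $m$ scores. Each is distributed as a chi variable $\chi$ with $k$ degrees of freedom, whose density is $\varphi(u)\propto u^{k-1}e^{-u^2/2}$. Let $F(\tau)=\mathbb E(\chi-\tau)_+^2$ and $W=4Q\sqrt{\ln n}$. Choose $\tau=\tau_v\in\mathbb R$ so that $mF(\tau)=4W^2$. In particular, $F(\tau)\ge n^{-2}$.

We claim that
$$F(\tau-4\delta)\le4QF(\tau). \tag{3}$$
Put $u_0=\sqrt{k-1}$ and $U=4\sqrt{\ln n}$. We have $-(\ln\varphi)'(u)=(u^2-u_0^2)/u\le2(u-u_0)_+$. So for $0<u\le u_0+U$,
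$$\varphi(u)\le e^{8\delta(U+4\delta)}\varphi(u+4\delta)\le Q\,\varphi(u+4\delta).$$
This range of $\chi$ thus contributes at most $QF(\tau)$ to $F(\tau-4\delta)$. By Fact A.4 and $\mathbb E\chi\le u_0+1$, the remaining range has probability at most $n^{-4}$. It contributes at most $2F(\tau)+32\delta^2n^{-4}\le3F(\tau)$. This proves (3).

Now let
$$\Phi_\theta(g)=\Big(\sum_j(|P_jg|-\theta)_+^2\Big)^{1/2}.$$
This function is $\sqrt Q$-Lipschitz, and $\mathbb E\Phi_\theta^2=mF(\theta)$. By Fact A.4, it lies within $W$ of $\sqrt{mF(\theta)}$ except with probability $2n^{-4.5Q}$.

Take a union bound over all nodes and over $\theta\in\{\tau_v,\tau_v-4\delta\}$. We obtain $\Phi_{\tau_v}\ge W>0$, so some score exceeds $\tau_v$. By (3) we also obtain $\Phi_{\tau_v-4\delta}^2\le25QW^2=400Q^3\ln n$. Each score above $\tau_v-3\delta$ contributes at least 1 to this quantity. □

PROOF OF LEMMA A.3: Draw $g$, a uniform hypothesis $h$, and a uniform $\xi\in[0,\delta]$, all independently. Call a score at node $v$ *near* if it exceeds $\tau_v-3\delta$, and *high* if it exceeds $\tau_v-\xi$. High scores are near. On the event of Claim A.5, the run on $g$ has at most $r=400Q^4\ln n$ near scores.

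The *record* $\omega(x)$ of an input $x$ consists of its run and the set of high scores along that run. Let $\Pi$ project onto the span of the coefficient vectors of all registers that occur in a high score or a read query of $\omega(g)$. On the event of Claim A.5, $\Pi$ has rank at most $2Qr$.

With probability $1-o(1)$, that event and the following three events all hold.

**Event $E_1$: no near score of the run is within $1/r$ of its level $\tau_v-\xi$.** The run and its near scores do not depend on $\xi$. The failure probability is thus at most $2/\delta=o(1)$.

**Event $E_2$: every near score of the run has $|P_j(I-\Pi)\mu_h|\le1/r$.** Given $g$ and $\xi$, inequality (2) bounds the mean of $|P_j(I-\Pi)\mu_h|^2$ by $2\gamma Q$. By Markov's inequality, the failure probability is at most $2\gamma Qr^3=O(Q^{-7}\ln^3n)$.

**Event $E_3$: both $|\Pi\mu_h|$ and $|\langle g,\Pi\mu_h\rangle|$ are at most $1/\ln n$.** By (2), their mean squares over $h$ are at most $4\gamma Qr$ and $2\gamma|\Pi g|^2$. The projection $\Pi$ is determined by a run and at most $r$ of its scores, so it belongs to a fixed family of size $n^{O(r)}$. Fact A.4 and a union bound give $|\Pi g|^2=O(Qr+r\ln n)$ with probability $1-o(1)$. Both mean squares are then $n^{-\Omega(1)}$, and Markov's inequality applies.

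Let $G$ be the event that all of these hold, that $h$ does not spike in the run on $g$, and that this run outputs a shift other than that of $h$. Since $h$ is independent of $g$,
$$\Pr[G]\ge1-\rho-1/n-o(1).$$

On $G$, the input $x'=g+(I-\Pi)\mu_h$ has the same record as $g$. To see this, follow the run by induction. Registers that are read, and scores that were high, keep their exact values. A near score that was not high does not become high, by $E_1$ and $E_2$. Any other score grows by at most $|P_j\mu_h|+|\Pi\mu_h|<2\delta$, so it stays below $\tau_v-\delta$. The winner of each peak query is high, so every answer is unchanged.

It remains to compare distributions. Fix $h$ and $\xi$, and consider the map $g\mapsto g'=g-\Pi\mu_h$ on the corresponding section of $G$. It is a translation on each of finitely many measurable pieces. It is injective, because $\omega(\mu_h+g')=\omega(g)$ determines $\Pi$. Its image therefore has Gaussian measure
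$$\mathbb E_g\Big[\mathbf 1_G\exp\big(\langle g,\Pi\mu_h\rangle-\tfrac12|\Pi\mu_h|^2\big)\Big]\ge(1-o(1))\Pr\nolimits_g[G].$$
For every $g'$ in this image, the receiver errs on the input $\mu_h+g'$. Averaging over $h$ and $\xi$ completes the proof. □

### A.3 A spike leaves a trail

For a fixed run, let $X_h=\sum_e\mathrm{ex}_h(a_e)$, where the sum is over all wires. Only the gate outputs contribute, and there are at most $2S$ of them. Hence (2) gives
$$\sum_hX_h\le4SE. \tag{4}$$

**LEMMA A.6.** *Suppose that $h$ spikes in the run. Then:*

1. *$X_h\ge\delta^2\ln Q$, if the receiver is orthogonal;*
2. *$X_h\ge\delta^2\lfloor\ln Q\rfloor^2/(4A)$, if it is $A$-stable;*
3. *$X_h\ge\delta^2/2$ in all cases.*

PROOF: Let $P$ be the projection of a score with $|P\mu_h|\ge\delta$. The $k\le Q$ wires of this score have total excess at least $\delta^2-k\gamma$. This proves part 3.

**Orthogonal receivers.** Here every $a_e$ is a unit vector. Apply the gates of the run to $\mu_h$, and call the square of a register's value its *energy*. Define the convex function
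$$\psi(y)=\int_0^y\Big(\ln\frac u{2\gamma}\Big)_+du,$$
and let $\Psi$ be the sum of $\psi$ over the current energies. Initially $\Psi=0$.

A gate preserves the total energy $Y$ of its two registers. By convexity, it raises $\Psi$ by at most
$$\psi(Y)-2\psi(Y/2)=\int_0^Y\big(\psi'(u)-\psi'(u/2)\big)\,du\le(Y-2\gamma)_+\ln2 .$$
This is at most the total excess of the gate's two outputs. So $\Psi\le X_h$ at all times.

At the spike, $k$ registers hold energy at least $\delta^2$. By Jensen's inequality,
$$\Psi\ge k\,\psi(\delta^2/k)\ge\delta^2\Big(\ln\frac{\delta^2}{2\gamma k}-1\Big)\ge\delta^2\ln Q .$$

**Stable receivers.** We may assume $A\le Q$, since otherwise part 3 is stronger. Stop the circuit at the spiking query, and call the wires present at that moment *final*. Let $z(x)=\langle P\mu_h,x\rangle/|P\mu_h|$. This is a linear combination of the score's wires, with a unit coefficient vector and $z(\mu_h)\ge\delta$.

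Put
$$b_e=\partial z/\partial y_e,\qquad\beta_e=|b_e|\,|a_e|,\qquad\phi_e=b_e\langle a_e,\mu_h\rangle .$$
Then
$$\sum_e\beta_e^2\le A,\qquad|\phi_e|\le\beta_e\big(\sqrt\gamma+\sqrt{\mathrm{ex}_h(a_e)}\big). \tag{5}$$
By the chain rule, $\phi$ has the same sum on the inputs of a gate as on its outputs. Among final wires, it is supported on the score and sums to $z(\mu_h)$.

Call two wires adjacent if they touch a common gate. Each wire has at most six neighbors. Let $\Lambda_i$ be the set of wires at distance $i$ from the score's wires, and let $D=\lfloor\ln Q\rfloor$. At most $2k6^D\le2Q^3$ wires lie within distance $D$.

Fix $1\le i\le D$, and add up the conservation laws of all gates that touch a wire at distance less than $i$. All the gates of such a wire occur in this sum, so the wire cancels unless it is initial or final. Every other wire that occurs lies in $\Lambda_i$ and has coefficient $0$ or $\pm1$. Hence
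$$\delta\le z(\mu_h)\le\sum_{e\text{ initial, at distance}<i}|\phi_e|+\sum_{e\in\Lambda_i}|\phi_e| .$$
Substitute (5). By Cauchy–Schwarz, the terms containing $\sqrt\gamma$ total at most $\sqrt{2\gamma AQ^3}\le\delta/2$. Initial wires have no excess, so
$$\sum_{e\in\Lambda_i}\beta_e\sqrt{\mathrm{ex}_h(a_e)}\ge\delta/2 .$$
The sets $\Lambda_1,\dots,\Lambda_D$ are disjoint. Summing over $i$ and applying Cauchy–Schwarz again gives $D\delta/2\le\sqrt{AX_h}$. □

### A.4 Proof of Theorem 4.1

A correct receiver succeeds with probability at least $1/2$ for uniform $h$. So for some code satisfying (2), and some choice of coins, it succeeds with probability at least $1/2-o(1)$. By Lemma A.3, at least $M/3$ hypotheses spike in a single run.

Let $X$ be the applicable lower bound from Lemma A.6. Then (4) gives
$$S\ge\frac{MX}{12E}\ge\frac{KX}{48}.$$
Both $\delta^2$ and $\ln Q$ are $\Theta(\log n)$, and the three claims follow. □

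### A.5 Proof of Theorem 4.4

**The spectrum of the code.** Let $\lambda_j=|\sum_ic_i\,\mathrm e(ij/n)|^2/n$ for $j\in\mathbb Z_n$. The Gram matrix of all $M$ signals has eigenvalues $E\lambda_j$, each repeated $J$ times.

Each $\lambda_j$ is the sum of the squares of two Rademacher sums whose variances add up to 1. A Rademacher sum $R$ of variance 1 satisfies $\mathbb Ee^{R^2/4}\le\sqrt2$, so $\mathbb Ee^{\lambda_j/4}\le\sqrt2$ by convexity. Thus $\sum_je^{\lambda_j/4}\le15n$ with probability at least $0.9$. In that case Jensen's inequality bounds the sum of the $\nu$ largest eigenvalues of the Gram matrix by $4E\nu\ln(15M/\nu)$. Consequently, every subspace $V$ of dimension $1\le\nu\le M$ satisfies
$$\frac1M\sum_h|P_V\mu_h|^2\le4E\,\frac\nu M\ln\frac{15M}\nu . \tag{6}$$

For some code satisfying both (2) and (6), and some choice of coins, the receiver succeeds with probability at least $0.4-o(1)$. By Lemma A.3, fix a run in which at least $M/3$ hypotheses spike.

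**A small subspace.** Go through the wires in order. Select $a_e$ whenever it is at distance more than $Q$ from the span of the vectors selected so far. Let $V$ be the final span and $\nu$ its dimension. Every $a_e$ lies within distance $Q$ of $V$, and the selected vectors span a parallelepiped of volume at least $Q^\nu$.

As in [14], each new wire multiplies the largest absolute minor of the matrix of coefficient vectors by at most 4. All minors are therefore at most $16^S$ in magnitude. The selected vectors are gate outputs, so together they involve at most $2S$ inputs. By Cauchy–Binet, their volume is at most $32^S$. Hence $S=\Omega(\nu\log n)$.

**Spikes lie near the subspace.** Consider a score on which $h$ spikes. An integer vector of norm below $Q^2$ has fewer than $Q^4$ nonzero entries. Registers with such vectors contribute at most $Q^5/\sigma=o(1)$ in total to $|P\mu_h|^2$.

The normalized vectors of the remaining registers are orthonormal, and each lies within $1/Q$ of $V$. Every unit vector in their span therefore lies within $Q^{-1/2}$ of $V$. Since $|\mu_h|^2=E\le2\ln^4n$, we get $|P_V\mu_h|\ge\delta-o(1)\ge\delta/2$.

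The left side of (6) is thus at least $\delta^2/12$. Solving for $\nu$ gives
$$\nu=\Omega\left(\frac{M\delta^2}{E\log(2+E/\delta^2)}\right).$$
This also holds if $\nu>M$, because $E\ge\ln n\ge\delta^2$. Combining it with $S=\Omega(\nu\log n)$ and $M/E\ge K/4$ proves the theorem. □

### A.6 Proof of Theorem 4.2

Cost and orthogonality were checked in §3, and stability follows from §2.3(b). We return to the original scale of the samples. The starting position of a window changes only a known offset in $t$ and an overall phase, so we ignore it.

Put $Z=\sqrt{\ell B/n}\ge\sqrt{C\sigma\ln n}$, and take $C\ge1200^2$. With probability $1-o(1)$, the noise in every queried value has magnitude at most
$$3\sqrt{\sigma\ln n}\le\min(Z,\sqrt T)/400 .$$
Consider the grid frequency closest to $f$. Its residual phase changes by at most $1/400$ over $\ell$ samples.

**The correct bucket is large.** By Chebyshev's inequality, $B/2\le|d|^2\le2B$ with probability $1-o(1)$. Also $\mathbb E|\hat d_j|^4\le3$, so $\sum_j|\hat d_j|^4\le300B$ with probability at least $0.99$. Hölder's inequality then gives
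$$\langle w,d\rangle=B^{-1/2}\sum_j|\hat d_j|\ge B^{-1/2}\,\frac{(B/2)^{3/2}}{(300B)^{1/2}}\ge\frac{\sqrt B}{50}.$$

Condition on $d$ and $t$. The residue classes of chips modulo $B$ remain independent. Within a class the chips are exchangeable with a fixed sum, so their covariance matrix has norm at most 2. It follows that the signal parts of the $y_i$ are independent. Their means are $\sqrt{\ell/n}\,d_{t+i}(1+\eta_i)$ with $|\eta_i|\le1/400$, and their variances are at most $2\max(1,\ell/n)$.

The signal part of $z_{t\bmod B}$ therefore has a mean of magnitude at least $(1/50-\sqrt2/400)Z$. Its variance is at most $2\max(1,\ell/n)=o(Z^2)$. So its magnitude is at least $Z/100$ with probability $0.99-o(1)$.

**Few buckets compete.** A bucket that ties or beats the correct one must have a signal part of magnitude at least $Z/200$. For a fixed code and bucket, this signal part is the inner product of $(c_{t+i})_{i<\ell}$ with a complex unit vector that does not depend on $t$.

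Apply Lemma A.2, with $L=\ell$ and $\Delta=0$, to the real and imaginary parts of that vector. Each $t$ for which the magnitude reaches $Z/200$ gives one of these parts an excess of $\Omega(Z^2/\sigma)$. Their total excess is at most $4\ell/\sigma$. There are thus $O(\ell/Z^2)=O(n/B)$ such shifts per bucket.

For uniform $t$, the expected number of buckets that reach $Z/200$ is therefore $O(1)$. If $C'$ is large enough, Step 3 retains the correct bucket with probability at least $0.98-o(1)$.

**Verification succeeds.** At the closest grid frequency, the true shift has a signal part of magnitude at least $0.99\sqrt T$. For a shift $t'\ne t$, at any grid frequency and in any window, the signal part has the form
$$T^{-1/2}\sum_{i\in\mathbb Z_n}\alpha_i\,c_i\,c_{i+t'-t},\qquad\sum_i|\alpha_i|^2\le T\max(1,T/n)=O(T).$$
The pairs $(i,i+t'-t)$ form disjoint cycles. They can therefore be split into three groups, in each of which no chip occurs twice. Apply Hoeffding's inequality to the real and imaginary parts of each group. The signal part has magnitude at most $\sqrt T/4$, except with probability $e^{-\Omega(T)}$.

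Since $T\ge n^\varepsilon$, a union bound covers all shifts, all window positions modulo $n$, and all grid frequencies. The largest correlation then belongs to $t$. The overall success probability is at least $0.98-o(1)\ge0.9$. □
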